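# An Exact Hierarchy of Time Reversals for Learning Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned about unknown quantum dynamics when time can be reversed only $r$ times per coherent run. Consider any property of a small probe and its bath that does not depend on the bath's basis at each time. We prove that it is efficiently learnable if and only if it is determined, to inverse-polynomial precision, by probe correlators with at most $r+1$ time folds. This holds even with full control of the bath, unlimited ancillas within a run, and adaptivity between runs. It follows that every additional reversal gives an exponential advantage. The $2k$-point out-of-time-order correlator (OTOC) takes $O(k)$ queries with $k-1$ reversals, and exponentially many with $k-2$. If $q$ qubits of an $n$-qubit experiment may be carried across further reversals, the cost for fixed $k$ is $2^{\Theta(n-q)}$. We also find the exact number of reversals needed for every time ordering, and the best accuracy with which $r$ reversals can efficiently estimate spectral averages of an echo.

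## I. Introduction

Out-of-time-order correlators are usually measured by running a system forwards and backwards in time. Experiments now do this repeatedly: the second-order OTOC of Ref. [1] changes the direction of time three times in each run. Reversals are difficult to engineer, so one would like to know what each of them provides.

Cotler, Schuster and Mohseni [2] showed that some OTOCs are exponentially hard to measure without time reversal, for experiments with no quantum memory. They asked how memory trades off against the ability to reverse time. Later separations allow quantum memory. They include a superpolynomial one for shallow circuits [3], polynomial ones for amplitude estimation [4] and Hamiltonian testing [5], and an exponential one for estimating a property of a channel [6]. Memory separations for estimating many OTOCs at once appear in Ref. [7].

The separations of Refs. [2–6] compare experiments that have inverse evolution with experiments that lack it. They are consistent with one reversal being as good as any number, so that all higher OTOCs could be reconstructed from ordinary echoes. They also concern particular tasks, and do not say which other properties are learnable.

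In this work we resolve both issues. Correlators are classified by the number of folds in their time contour [8]. We prove that, for a natural and broad class of properties, experiments with $r$ reversals can learn the correlators with $r+1$ folds and nothing more. The theorem applies to arbitrary unitary dynamics, and reduces lower bounds to comparing a few traces. It gives an exponential separation between $r$ and $r+1$ reversals for every $r$. To our knowledge, no such separation was known for any $r\geq1$.

The closest earlier lower bound is that of Arihara et al. [6], which treats a particular pair of unitaries without reversals. Like them, we hide the dynamics behind independent Haar rotations of its input and output. Ref. [9] proves a related completeness statement for parallel forward queries to a dilation of a channel. Hierarchies of quantum depth [10] bound all sequential queries, whereas we allow exponentially many between reversals. Our proof purifies the random rotations, as in the compressed oracle and path-recording methods [11–13], and then builds a direct map between the purifications of two different dynamics.

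Section II reviews higher-order OTOCs, and Section III defines our experiments. Section IV gives the results and Section V discusses their scope. The main proofs are in the Appendices.

## II. Review of higher-order OTOCs

For an $n$-qubit unitary $U$ and Pauli operators $V,W$, write $W(t)=U^\dagger WU$. The $2k$-point OTOC at infinite temperature [14] is
$$\mathsf{OTOC}_k(U)=2^{-n}\,\mathrm{tr}\big[(W(t)V)^k\big].$$
The case $k=1$ is a two-point function and $k=2$ is the usual OTOC. The second-order OTOC of Ref. [1] has $k=4$, evaluated in a fixed initial state.

To allow several times, split the system into a *probe* of dimension $a\ge2$ and a *bath* of dimension $N$, with $aN=2^n$. A *process* is a list $U=(U_1,\dots,U_L)$ of unitaries, where $U_x$ evolves the system from time $x-1$ to time $x$. A single unitary is the case $L=1$. Put $O(t)=U_1^\dagger\cdots U_t^\dagger\,O\,U_t\cdots U_1$. A *probe correlator* is
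$$2^{-n}\,\mathrm{tr}\big[O_m(t_m)\cdots O_1(t_1)\big],\tag{1}$$
where $t_s\in\{0,\dots,L\}$ and each $O_s$ is a probe operator of norm at most one.

The *order* of (1) is the number of local maxima of the cyclic sequence $t_1,\dots,t_m$, after merging equal neighbours. This is the infinite-temperature version of the fold number of Ref. [8]. In particular, $\mathsf{OTOC}_k$ has order $k$. We write $\Delta_k(U,U')$ for the supremum of the difference between $U$ and $U'$ over probe correlators of order at most $k$.

Probe correlators are unchanged if we choose a new basis for the bath at each time:
$$U_x\longmapsto U_x^K:=(\mathbb 1\otimes K_x)\,U_x\,(\mathbb 1\otimes K_{x-1}^\dagger),\qquad K\in G:=\mathrm U(N)^{L+1}.$$
We call any property with this invariance *basis-independent*. Other examples are the spectrum of $[W(t),V]$ for probe operators $V,W$, and the tripartite information of scrambling [15] for the division into probe and bath.

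## III. Experiments with a bounded number of time reversals

A *forward query* applies one of $U_1,\dots,U_L$, or does nothing. The choice is made by a control register, which may be in superposition. A *backward query* does the same with $U_1^\dagger,\dots,U_L^\dagger$.

**Definition 1 (Run).** A run with $r$ reversals is a quantum circuit, with any number of ancillas, whose queries fall into $r+1$ consecutive and possibly empty *epochs*. The epochs alternate between forward and backward queries, starting with either. Arbitrary operations on the probe, bath and ancillas are allowed between queries.

An actual experiment repeats its pulse sequence many times, so reversals should be counted per run. We therefore place a whole run at each vertex of a learning tree [2, 16].

**Definition 2 ($(r,q)$-experiment).** An $(r,q)$-experiment is a finite rooted tree with a run with $r$ reversals at each internal vertex. The run receives $q$ qubits. It produces $q$ qubits and a classical outcome of any length, which selects the next vertex. The leaves carry the answers. The cost $T$ is the largest total number of queries along a path.

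The parameter $q$ limits only the quantum memory *between* runs, and we take $0\leq q\leq n$. Every time-ordered experiment of Ref. [2], even when given unlimited quantum memory, is a single run with $r=0$. An experiment solves a task if it succeeds with probability at least $2/3$ on every allowed input.

## IV. The hierarchy of time reversals

We start with the easy direction, which is the standard interferometric protocol.

**Theorem 1 (Order $k$ is easy with $k-1$ reversals).** *A probe correlator of order $k\ge1$ with unitary operators $O_s$ can be estimated to error $\varepsilon$ by a $(k-1,0)$-experiment of cost $O(kL/\varepsilon^2)$.*

*Proof.* Start the contour at a local minimum and cut it after $k$ of its $2k$ monotone legs. This writes the correlator as $2^{-n}\mathrm{tr}(B^\dagger A)$, where $A$ and $B$ each have $k$ alternating legs, beginning with a forward one. Prepare a random basis state and a control qubit in $|+\rangle$. Apply $A$ or $B$ according to the control, one leg per epoch. The expectations of $\sigma_x$ and $\sigma_y$ on the control give the real and imaginary parts. ∎

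For $\mathsf{OTOC}_k$ both branches make the same queries, so controlled evolution is unnecessary.

Our main result says that no other use of the same reversals reveals more. Given an experiment, let $p(U)$ be its probability of accepting $U^K$, averaged over a Haar-random $K\in G$ that stays fixed throughout the experiment.

**Theorem 2 ($r$ reversals reveal only order $r+1$).** *For all $r$ and $L$ there is a constant $C$ such that, for any two processes $U,U'$ and any $(r,q)$-experiment of cost $T$,*
$$|p(U)-p(U')|\leq a^C\,T^3\big(\Delta_{r+1}(U,U')+2^{q-n}\big)^{c},\qquad c=\frac1{4L(r+1)+1}.$$

Together, the two theorems characterize learnability.

**Theorem 2′ (Characterization).** *Let $\mathcal A,\mathcal B$ be basis-independent sets of processes, and let $\Delta$ be the infimum of $\Delta_{r+1}(U,U')$ over $U\in\mathcal A$, $U'\in\mathcal B$. The least cost $T$ of an $(r,q)$-experiment distinguishing $\mathcal A$ from $\mathcal B$ satisfies*
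$$a^{-C'}(\Delta+2^{q-n})^{-c/3}\leq T\leq a^{C'}\Delta^{-2},$$
*where $C'$ depends only on $r$ and $L$. In particular, fix $r,L$, take a probe of $O(\log n)$ qubits, and let $q\le 0.99n$. Then $T\le\mathrm{poly}(n)$ if and only if $\Delta\geq1/\mathrm{poly}(n)$.*

*Proof.* For the lower bound, apply Theorem 2 to pairs approaching the infimum. For the upper bound, merge neighbouring operators at equal times. A correlator of order at most $r+1$ then contains at most $2L(r+1)$ operators. Expand them in Pauli operators. There are $\mathrm{poly}(a)$ resulting Pauli correlators, and it suffices to estimate each to error $\Delta/\mathrm{poly}(a)$ using Theorem 1. ∎

We next show that every level of the hierarchy is strict. Take a one-qubit probe, $V=W=\sigma_x$, and
$$U=|0\rangle\langle0|\otimes\mathbb 1+|1\rangle\langle1|\otimes S,\qquad\text{so that}\qquad W(t)V=|0\rangle\langle0|\otimes S+|1\rangle\langle1|\otimes S^\dagger.\tag{2}$$
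Suppose the spectrum of $S$ is spread evenly over the $k$th roots of $+1$, or over those of $-1$. The traces $\mathrm{tr}\,S^j$ agree for $|j|<k$, and hence so do all correlators of order below $k$. Yet $(W(t)V)^k=\pm\mathbb 1$.

**Theorem 3 (Every reversal gives an exponential advantage).** *Let $2\leq k\leq2^{n-2}$, and let $V=W=\sigma_x$ on the first qubit. Any $(k-2,q)$-experiment that estimates $\mathsf{OTOC}_k(U)$ to error $1/2$ for all $n$-qubit unitaries $U$ has cost*
$$T=\Omega\left(\min\left\{2^{(n-q)/2},\ \Big(\frac{2^n}{k^4+n}\Big)^{1/3}\right\}\right).$$

When $k$ is a power of two, the hard instances satisfy $(W(t)V)^k=\pm\mathbb 1$ exactly, so the bound holds for the OTOC in any state. All three reversals used for the second-order OTOC are therefore necessary in the worst case.

The dependence on memory is optimal up to the constant in the exponent. A qubit wire can be replaced by a measurement and a preparation at the price of a factor of $16$ in the number of samples [17]. Do this to $n+1-q$ wires at each reversal in Theorem 1. The result is a $(0,q)$-experiment of cost $2^{O(k(n+1-q))}$. For fixed $k$ and every $r\leq k-2$, the optimal cost is thus $2^{\Theta(n-q)}$ as $n-q\to\infty$.

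The same threshold holds for every time ordering under a single repeated unitary.

**Theorem 4 (Folds count reversals).** *Fix integers $t_1,\dots,t_m$, with cyclic neighbours distinct, of order $k\geq2$. There are operators $O_1,\dots,O_m$ on a constant number of qubits, and a constant $\alpha>0$, with the following property. Estimating (1) to error $\alpha$, where $O(t)=U^{-t}OU^t$ for an unknown $n$-qubit unitary $U$, costs $O(1)$ queries in a $(k-1,0)$-experiment and $2^{\Omega(n-q)}$ queries in any $(k-2,q)$-experiment.*

Finally, higher OTOCs are Chebyshev moments of a spectrum, and so give access to other spectral averages by polynomial approximation [18]. That method uses reversals optimally. With $V,W$ as in Theorem 3 and a continuous $f:[-1,1]\to\mathbb R$, put
$$\Theta_f(U)=2^{-n}\,\mathrm{tr}\,f\big(\tfrac12\{W(t),V\}\big),\qquad e_k(f)=\min_{\deg g\leq k}\ \max_{[-1,1]}|f-g|,$$
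where $g$ ranges over real polynomials.

**Theorem 5 (Exact accuracy threshold).** *Fix $f$, $r$ and $\alpha>0$. If $\alpha>e_{r+1}(f)$, an $(r,0)$-experiment estimates $\Theta_f$ to error $\alpha$ at cost $O(1)$. If $\alpha<e_{r+1}(f)$, every $(r,q)$-experiment that does so has cost $2^{\Omega(n-q)}$.*

We close this section with the idea behind Theorem 2. Since $K$ is random, a query typically behaves as though it acted on a new infinite-temperature copy of the bath. The exception arises when the experimentalist feeds back a register produced by an earlier query, which extends the history of an existing copy. Within one epoch, a history moves in only one direction of time. Every history therefore has at most $r+1$ legs, and the overlap of two histories is a correlator of order at most $r+1$.

If these correlators agree for $U$ and $U'$, an isometry maps one set of histories to the other. The difficulty is that the experimentalist can interfere exponentially many histories. We handle this by lifting the isometry to an operator on the purification of $K$. The lift commutes exactly with all of her operations, and approximately turns each query to $U$ into a query to $U'$. A concentration argument then shows that $K$ can be resampled between runs without being noticed.

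## V. Discussion

The number of folds in a correlator has an operational meaning: it is one more than the number of coherent reversals needed to measure it efficiently. For basis-independent properties, these correlators also contain everything that the reversals make efficiently accessible.

The hierarchy survives for efficiently implementable dynamics. Assuming quantum-secure one-way functions, there are pseudorandom unitaries secure against inverse queries [12]. Using them for $K_0,K_1$ in Theorem 3 gives polynomial-size circuits. A polynomial-time experiment with uncontrolled queries that distinguished the two cases using $k-2$ reversals, for fixed $k$ and $q\le0.99n$, would break their security.

Our lower bounds are worst-case statements about discrete queries. They do not cover continuous-time control, or access to the transpose or complex conjugate of $U$. We have also not optimized the exponents. It would be interesting to find the corresponding characterization at finite temperature.

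## Appendix A: Technical preliminaries

### 1. Notation

Let $\mathcal V=\bigoplus_{x=0}^L\mathcal V_x$, with $\mathcal V_x=\mathbb C^N$, carry the block-diagonal action of $G$. Let $1_x$ be the projector onto $\mathcal V_x$. Give $\mathcal M=\mathrm{End}(\mathcal V)$ the inner product $\mathrm{tr}(\xi^\dagger\zeta)/N$, with norm $\|\cdot\|_2$. For operators, $\|\cdot\|$ is the operator norm, and $A=B+O(\eta)$ means $\|A-B\|=O(\eta)$.

We identify $\mathcal M$ isometrically with $\mathcal V\otimes\overline{\mathcal V}$ by $\xi\mapsto N^{-1/2}\sum_{y,z}\xi_{yz}|y\rangle|z\rangle$. Left multiplication then acts on the first factor. The subspaces $1_y\mathcal M1_x$ are called *blocks*. Let $Z$ be the projector on $\mathcal M$ onto the span of the unit vectors $1_x$.

For $\kappa\geq1$, a subspace $E\subset\ker Z$ is *$\kappa$-flat* if it has an orthonormal basis $(\xi_\alpha)$, with each $\xi_\alpha$ in one block, such that $\sum_\alpha\|\xi_\alpha\|^2\leq\kappa$. A map $\Xi$ between flat spaces is extended by zero to $\mathcal M$, and we write $\widehat\Xi=\Xi+Z$.

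We regard $U_x$ as an operator $\mathcal U$ on $\mathbb C^a\otimes\mathcal V$ that maps $\mathbb C^a\otimes\mathcal V_{x-1}$ to $\mathbb C^a\otimes\mathcal V_x$ and kills the other summands. These are the *forward steps*, and their adjoints are the *backward steps*. Steps act on $\mathbb C^a\otimes\mathcal M$ by left multiplication.

**Definition 3 (Link).** Fix the directions of the $r+1$ epochs. A $(\delta,\kappa)$-link from $U$ to $U'$ consists of:

- $\kappa$-flat spaces $E,E'$;
- a block-preserving isometry $\Phi:E\to E'$;
- block-preserving orthogonal projectors $P_1\leq\dots\leq P_{r+1}$ with ranges in $E$.

For each step $\mathcal U$ in the direction of epoch $i$, and the corresponding step $\mathcal U'$ of $U'$, we require
$$\|(1-\widehat P_i)\,\mathcal U\widehat P_i\|\leq\delta,\qquad\|\widehat\Phi\widehat P_i\,\mathcal U\widehat P_i-\mathcal U'\,\widehat\Phi\widehat P_i\|\leq\delta.\tag{A1}$$

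### 2. Traceless tensors

Let $\mathcal V^{p,p'}=\mathcal V^{\otimes p}\otimes\overline{\mathcal V}^{\otimes p'}$, whose factors we call ket and bra slots. The contraction $c^x_{ib}$ applies $\langle1_x|$ to ket slot $i$ and bra slot $b$. It intertwines the actions of $G$. The *traceless subspace* $\mathcal H^{p,p'}$ is the common kernel of all contractions, and $\Pi$ denotes the projector onto it.

We use the first fundamental theorem of invariant theory [19], applied to each factor of $G$. It says that the intertwiners between the spaces $\mathcal V^{p,p'}$ are spanned by pairing diagrams with a projector $1_x$ on each line. A diagram containing a contraction, or the adjoint of one, vanishes between traceless subspaces. This has two consequences:

- **(F1)** Different spaces $\mathcal H^{p,p'}$ have no irreducible representation in common.
- **(F2)** The commutant of $G$ on $\mathcal H^{p,p'}$ is generated by permutations of ket slots, permutations of bra slots, and the projectors $1_x$ on single slots.

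The orthogonal complement of $\mathcal H^{p,p'}$ is spanned by the images of the adjoint contractions. By induction, every irreducible representation in $\mathcal V^{p,p'}$ occurs in some $\mathcal H^{p-s,p'-s}$. We say that those in $\mathcal H^{j,j}$ have *level* $j$. The level-$j$ part of $\mathcal V^{j,j}$ is exactly $\mathcal H^{j,j}$.

**Lemma 1.** *Let $D=\sum_{i,b}Z_{ib}=\sum_{i,b,x}c^{x\dagger}_{ib}c^x_{ib}$ on $\mathcal V^{j,j}$. On the part of level $j-s$ we have $\|D-s\|\leq2j^2/N$. In particular, $D\geq(1-\Pi)/2$ if $j^2\leq N/4$.*

*Proof.* Consider the Casimir operator $\mathcal C=\sum_x\sum_{y,z}\rho(e^x_{yz})\rho(e^x_{zy})$. Here $e^x_{yz}$ are the matrix units of $\mathcal V_x$, and $\rho(X)=\sum_iX_i-\sum_bX_b^{\mathsf T}$. Expanding gives
$$\mathcal C=2jN-2ND+R,$$
where $R$ is a sum of $2j(j-1)$ swaps, each restricted to slots with equal $x$. Thus $\|R\|\leq2j^2$.

The operator $\mathcal C$ is a scalar on each irreducible representation. For one of level $j-s$, evaluate this scalar in $\mathcal H^{j-s,j-s}$, where $D=0$. It lies within $2j^2$ of $2(j-s)N$. Since $D$ commutes with $G$, substitution proves the claim. ∎

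### 3. Concentration of measure

**Corollary 17 of Ref. [20].** *Give $G$ the $\ell^2$-sum of the unnormalized Hilbert–Schmidt metrics. If $F:G\to\mathbb R$ is $\lambda$-Lipschitz and $K$ is Haar-random, then $\Pr[F(K)\geq\mathbb EF+s]\leq e^{-Ns^2/12\lambda^2}$ for all $s>0$.*

## Appendix B: Main proofs

All of our lower bounds follow from one comparison theorem.

**Theorem 6.** *Suppose there is a $(\delta,\kappa)$-link from $U$ to $U'$ for each of the two starting directions. Then every $(r,q)$-experiment of cost $T$ satisfies, with a universal constant,*
$$|p(U)-p(U')|=O\left(T\delta+\frac{T^3\kappa^2}{N}+T\sqrt{\frac{2^q+T\log(LN)}{N}}\right).$$

*Proof.* By Proposition 2 below, the last term pays for drawing $K$ afresh in every run, for both processes. Now replace $U$ by $U'$ one run at a time, starting from the last.

Condition on the record of the earlier runs. The input of the run being replaced is independent of its $K$, and all later runs act as a fixed measurement on its output. If this run has $t$ queries, Proposition 1 bounds the change by $O(t(\delta+T^2\kappa^2/N))$. The earlier records are always distributed as in the fresh-$K$ experiment with $U$, so the expected values of $t$ sum to at most $T$. ∎

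### 1. Comparing two processes within one run

**Proposition 1.** *Given a $(\delta,\kappa)$-link, a single run with $T$ queries and an input independent of $K$ satisfies $|p(U)-p(U')|=O(T\delta+T^3\kappa^2/N)$.*

Set $\eta=T^2\kappa^2/N$. We may assume $T\eta\leq1/4$, since otherwise the bound is trivial. We first construct the lift described in Section IV.

For a $\kappa$-flat space $E$ and $1\le j\leq T$, define the *pairing map*
$$J:\ \mathbb C[S_j]\otimes\mathcal M\otimes E^{\otimes(j-1)}\longrightarrow\mathcal V^{j,j}.$$
It sends $|\pi\rangle\otimes\zeta_1\otimes\cdots\otimes\zeta_j$ to the tensor with $\zeta_i$ on ket slot $i$ and bra slot $\pi(i)$. The first matrix $\zeta_1$ is arbitrary. Let $J_\circ$ be the restriction to $\zeta_1\in E$.

**Lemma 2.** *We have $\|J^\dagger J-1\|\leq\eta$ and $\|(1-\Pi)J_\circ\|\leq2\eta$.*

*Proof.* The $(\pi',\pi)$ component of $J^\dagger J$ is a tensor product over the cycles of $\pi'^{-1}\pi$. A fixed point contributes the identity. A cycle of length $l\geq2$ contributes the form
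$$N^{-l}\,\mathrm{tr}\big(\zeta'^\dagger_{i_1}\zeta_{i_1}\cdots\zeta'^\dagger_{i_l}\zeta_{i_l}\big).$$
On elements of the flat basis, this is at most $N^{1-l}$ times the product of their operator norms. If the cycle contains position $1$, use $|\mathrm{tr}(\zeta_1'^\dagger\zeta_1X)|\leq N\|\zeta_1'\|_2\|\zeta_1\|_2\|X\|$ for that position. In both cases, Cauchy–Schwarz over the basis indices bounds the norm of the form by $N^{1-l}\kappa^l\leq z^{l-1}$, where $z=\kappa^2/N$.

The norms of the off-diagonal components in any row or column therefore sum to at most
$$\sum_{\sigma\neq1}z^{\,j-\#\mathrm{cycles}(\sigma)}=\prod_{i=1}^{j-1}(1+iz)-1\leq j^2z\leq\eta.$$
This proves the first claim.

For the second, let $P^E$ project onto $E$. We have $Z_{ib}P^E_{ib}=0$. For $b'\neq b$, the operator $\langle1_x|_{ib}\,|\xi\rangle_{ib'}$ is the map $(1_x\xi)^{\mathsf T}/N$ from bra slot $b$ to bra slot $b'$. Summing squared norms over $x$ and the flat basis gives $\|Z_{ib}P^E_{ib'}\|\leq\sqrt\kappa/N$.

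Split a unit vector $w$ into $j$ orthogonal parts according to the value $b'=\pi(i)$. The image of each part under $J_\circ$ lies in the range of $P^E_{ib'}$. Hence $\|Z_{ib}J_\circ w\|\leq\sqrt{2j\kappa}/N$. Lemma 1 now gives
$$\|(1-\Pi)J_\circ w\|^2\leq2\sum_{i,b}\|Z_{ib}J_\circ w\|^2\leq4j^3\kappa/N^2\leq4\eta^2.\qquad∎$$

Let $\Xi:E\to E'$ be a block-preserving map of norm at most one between $\kappa$-flat spaces, with pairing maps $J,J'$. On $\mathcal V^{j,j}$ put
$$\Gamma_j=\sum_{\pi\in S_j}\prod_{i=1}^j\Xi_{i\,\pi(i)}=J'_\circ(1\otimes\Xi^{\otimes j})J_\circ^\dagger,\qquad\Gamma_0=1.$$
This operator commutes with the generators in (F2). By Schur's lemma, $\Pi\Gamma_j\Pi$ acts by one fixed matrix on every copy of a given irreducible representation in $\mathcal H^{j,j}$. By (F1), different values of $j$ concern different representations.

We can therefore define an operator $\Gamma(\Xi)$ on *any* unitary representation of $G$. It acts by these matrices on irreducible representations of level at most $T$, and by zero on all others. It commutes exactly with every intertwiner and preserves every subrepresentation. Lemma 2, applied on each $\mathcal H^{j,j}$, gives
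$$\|\Gamma(\Xi)\|\leq1+\eta,\qquad\Gamma(\Xi)^\dagger=\Gamma(\Xi^\dagger),\qquad\Gamma(\Xi_2)\Gamma(\Xi_1)=\Gamma(\Xi_2\Xi_1)+O(\eta).\tag{B1}$$

The next lemma describes the lift when a query register is attached as ket slot $1$.

**Lemma 3.** *On $\mathcal V\otimes\mathcal H^{j-1,j}\subset\mathcal V^{j,j}$, for $1\le j\leq T$,*
$$\Gamma(\Xi)=J'\big(1\otimes\widehat\Xi\otimes\Xi^{\otimes(j-1)}\big)J^\dagger+O(\eta).$$

*Proof.* Let $\mathbf c$ be the column of all contractions $c^x_{1b}$. Group its entries by $b$. Then $\mathbf c\mathbf c^\dagger$ has identity diagonal components and off-diagonal components of norm at most $1/N$. Thus $\|\mathbf c\|^2\leq1+j/N\le2$.

Let $v\in\mathcal V\otimes\mathcal H^{j-1,j}$ be a unit vector. Contractions not involving ket slot $1$ kill $v$. Hence $Dv=\mathbf c^\dagger\mathbf cv$, and every entry of $\mathbf cv$ lies in $\mathcal H^{j-1,j-1}$. So $Dv$ has level $j-1$. As $D$ preserves levels and is invertible below level $j$, the vector $v$ has only levels $j$ and $j-1$. Lemma 1 gives
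$$v=\Pi v+\mathbf c^\dagger\mathbf cv+O(\eta).$$
Apply $\Gamma(\Xi)$ and commute it through $\mathbf c^\dagger$. Then use Lemma 2 to remove the projectors $\Pi$:
$$\Gamma(\Xi)v=\Gamma_jv+\sum_{b,x}c^{x\dagger}_{1b}\,\Gamma_{j-1}\,c^x_{1b}\,v+O(\eta).$$
The two terms are exactly those obtained by expanding $\widehat\Xi=\Xi+Z$ in the claimed formula. ∎

*Proof of Proposition 1.* Purify the input and defer all measurements. The run then alternates queries $Q_t$ with unitaries $A_t$, and ends with an acceptance projector $\Lambda$. View its state after $t$ queries as a function $\Psi_t(K)$, that is, as a unit vector in $L^2(G)$ tensored with the experimentalist's registers. Then $p(U)=\langle\Psi_T|\Lambda|\Psi_T\rangle$. Primes denote the same objects for $U'$.

Let $G$ act by right translation, $(g\Psi)(K)=\Psi(Kg)$. Every $\Gamma(\Xi)$ acts on $L^2(G)$ alone, so it commutes with $A_t$ and $\Lambda$. It fixes the constant function $\Psi_0$.

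Let $\mathcal P_t$ be the span of the vector-valued polynomials of bidegree $(s,s)$ in $(K,\overline K)$, for $s\leq t$. This space is preserved by $A_t$ and by every $\Gamma(\Xi)$. A query maps $\mathcal P_{t-1}$ into $\mathcal P_t$.

Write $P_{[t]}$ for the link projector of the epoch containing query $t$, and set $P_{[0]}=P_{[1]}$. We claim that, on $\mathcal P_{t-1}$,
$$\Gamma(\Phi P_{[t]})\,Q_t\,\Gamma(P_{[t-1]})=Q'_t\,\Gamma(\Phi P_{[t-1]})+O(\delta+\eta).\tag{B2}$$
Both sides are diagonal in the query's control register, so we treat its values separately. The idle value follows from (B1).

For the other values, define $(B_x\Psi)(K)=K_x^\dagger\Psi(K)$, with the bath register now regarded as $\mathcal V_x\subset\mathcal V$. This is an isometry. It is an intertwiner when $G$ also acts on that copy of $\mathcal V$, because
$$K_x^\dagger\Psi(Kg)=g_x\,(B_x\Psi)(Kg).$$
A query from time $x$ to time $y=x\pm1$ equals $B_y^\dagger\,\mathcal UB_x$. The lifts commute with $B_x$ and $B_y^\dagger$. It therefore suffices to prove (B2) on $B_x\mathcal P_{t-1}$, with $\mathcal U,\mathcal U'$ in place of $Q_t,Q'_t$.

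The polynomials in $B_x\mathcal P_{t-1}$ have bidegree $(s,s+1)$ with $s<t$. Under right translation, the entries of $K_x$ transform as copies of $\mathcal V_x$. So each irreducible representation generated by these polynomials occurs in some $\mathcal H^{j-1,j}$ with $j\leq t$. Decomposing orthogonally, we may work on $\mathbb C^a\otimes\mathcal V\otimes\mathcal H^{j-1,j}$. This space is preserved by the steps and by the lifts.

Since $\mathcal U$ acts on the probe and ket slot $1$, we have $\mathcal UJ=J\mathcal U$ exactly. On the right, $\mathcal U$ multiplies the factor $\mathcal M$. Lemmas 2 and 3 show that the two sides of (B2) are, up to $O(\eta)$,
$$J'\big(1\otimes X\otimes(\Phi P_{[t-1]})^{\otimes(j-1)}\big)J^\dagger,$$
with $X=\widehat\Phi\widehat P_{[t]}\,\mathcal U\widehat P_{[t-1]}$ and $X=\mathcal U'\widehat\Phi\widehat P_{[t-1]}$, respectively. These two choices differ by at most $\delta$, by the second inequality of (A1) and $P_{[t-1]}\leq P_{[t]}$. This proves (B2). By the first inequality of (A1), it also holds with $U'=U$ and $\Phi$ the identity.

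Now define $\chi_0=\Psi_0$ and $\chi_t=A_tQ_t\Gamma(P_{[t-1]})\chi_{t-1}$. Then $\chi_t\in\mathcal P_t$ and $\|\chi_t\|\leq(1+\eta)^T\le2$. The true evolutions are unitary, so the errors in (B2) add:
$$\Psi'_T=\Gamma(\Phi P_{[T]})\chi_T+O(T(\delta+\eta)),\qquad\Psi_T=\Gamma(P_{[T]})\chi_T+O(T(\delta+\eta)).$$
Both lifts commute with $\Lambda$. By (B1), both satisfy $\Gamma^\dagger\Gamma=\Gamma(P_{[T]})+O(\eta)$. The acceptance probabilities therefore differ by $O(T(\delta+\eta))$. ∎

### 2. Fixed bath basis versus fresh bath basis

The use of Haar concentration for query algorithms in this step follows Kretschmer [21].

**Proposition 2.** *Drawing $K$ independently for each run changes the acceptance probability of an $(r,q)$-experiment of cost $T$ by $O\big(T\sqrt{(2^q+T\log(LN))/N}\big)$.*

*Proof.* In hybrid $h$, the first $h$ runs share one $K$ and each later run receives a fresh one. We compare hybrids $h$ and $h+1$.

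Let $\ell$ be the record after $h$ runs, $p_\ell(K)$ its probability, and $t_\ell$ the number of queries in the next run. Let $F_\ell(K)$ be the acceptance operator on the $q$ memory qubits when that run uses $K$ and all later runs are fresh. The hybrids differ by at most
$$\sum_\ell\mathbb E_K\big[p_\ell(K)\,Y_\ell(K)\big],\qquad Y_\ell(K)=\|F_\ell(K)-\mathbb EF_\ell\|.$$
Terms with $t_\ell=0$ vanish. Otherwise, changing the queries one at a time shows that $\langle v|F_\ell(K)|v\rangle$ is $4t_\ell$-Lipschitz for each unit vector $v$. The unit sphere of the memory has a $1/4$-net of size $e^{O(2^q)}$. The norm of a Hermitian operator is at most twice its largest absolute expectation on this net. Concentration gives, for a universal $c_0>0$,
$$\Pr_K[Y_\ell>t_\ell s]\leq\exp\big(O(2^q)-c_0Ns^2\big).\tag{B3}$$

Next, $p_\ell$ is a sum of terms $|f|^2$, where $f$ is a polynomial of degree at most $2T$ in $(K,\overline K)$. These polynomials span a translation-invariant space of dimension $M=e^{O(T\log(LN))}$. For an orthonormal basis $(f_i)$ of that space, $\sum_i|f_i(K)|^2$ is constant and equals $M$. Cauchy–Schwarz gives $|f(K)|^2\leq M\,\mathbb E|f|^2$, and hence $p_\ell(K)\leq M\,\mathbb Ep_\ell$.

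Conditioning on $\ell$ therefore multiplies the bound (B3) by at most $M$. Integrating the tail yields
$$\mathbb E[Y_\ell\mid\ell]=O\Big(t_\ell\sqrt{(2^q+\log M)/N}\Big).$$
The record $\ell$ has the same law as in the original experiment. Summing over $h$, the expected values of $t_\ell$ total at most $T$. ∎

### 3. From correlators to links

*Proof of Theorem 2.* Put $\nu=L(r+1)$, $\varepsilon=\Delta_{r+1}(U,U')$, and $\theta=(\varepsilon+2^{-n})^{1/(4\nu+1)}$. We write $\lesssim$ for inequality up to a factor $a^{C}$, with $C$ depending only on $r,L$. We may assume that $\theta$ is below any fixed such negative power of $a$, since otherwise the theorem is trivial.

A *letter* is a probe matrix element $\langle i|\mathcal U|j\rangle\in\mathcal M$ of a step. A *word* is some $1_x$, or a product of letters along a path of times with at most $r+1$ monotone legs. Each word lies in one block and has operator norm at most one.

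Two words in the same block join into a closed path with at most $2(r+1)$ legs. Their inner product is $a$ times a probe correlator of order at most $r+1$, with matrix units as the operators. Thus
$$\text{corresponding inner products of words for }U\text{ and }U'\text{ differ by at most }a\varepsilon.\tag{B4}$$

Words may be nearly linearly dependent, so we discard the small directions. Fix the directions of the epochs, and start with the orthonormal list $1_0,\dots,1_L$. For each epoch, go through its $L$ steps in its direction of time. At each step, do the following.

1. Multiply every listed vector on the left by each of the $a^2$ letters of that step.
2. Subtract from each product its projection onto the span of the list.
3. In each block, form the matrix whose columns are these residuals. Append its left singular vectors with singular value greater than $\theta$.

After this, each product is within $\theta$ of the new span. Let $\widehat P_i$ project onto the span at the end of epoch $i$. Let $(\xi_\alpha)$ be the final list, and let $E$ be the span of its elements other than the $1_x$.

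A step acts nontrivially only on vectors whose row block is its starting time. No such vector is added at or after that step within the epoch. So for every letter $u$ in the direction of epoch $i$, and every $\xi_\alpha$ listed by the end of that epoch,
$$\|(1-\widehat P_i)\,u\xi_\alpha\|_2\leq\theta.\tag{B5}$$

The list has length $m\leq(L+1)(1+a^2)^\nu\lesssim1$. Each $\xi_\alpha$ is a linear combination of words in its block. One step multiplies the largest $\ell^1$ norm of the coefficients by at most $a\sqrt m\,(1+m)/\theta$. Hence all these norms are at most some $\beta\lesssim\theta^{-\nu}$.

Let $\xi'_\alpha$ be the same combinations of the words of $U'$. By (B4), their Gram matrix differs from the identity entrywise by at most $a\beta^2\varepsilon\lesssim\theta^2$. Apply Gram–Schmidt in the order of the list. This preserves blocks and the vectors $1_x$. It gives orthonormal vectors $\zeta_\alpha$ with
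$$\|\zeta_\alpha-\xi'_\alpha\|_2\lesssim\theta,\qquad\|\zeta_\alpha\|\lesssim\beta.$$
Define $\widehat\Phi\xi_\alpha=\zeta_\alpha$ and $E'=\Phi E$. Both spaces are $\kappa$-flat with $\kappa\lesssim\theta^{-2\nu}$.

The vector in (B5) has the form $u\xi_\alpha-\sum_\gamma\lambda_\gamma\xi_\gamma$ with $|\lambda_\gamma|\leq1$. It is a combination of words with coefficient $\ell^1$ norm at most $(1+m)\beta$. By (B4), its primed counterpart has squared norm at most $\theta^2+(1+m)^2\beta^2a\varepsilon\lesssim\theta^2$. Replacing each $\xi'$ by $\zeta$ gives
$$\|u'\widehat\Phi\xi_\alpha-\widehat\Phi\widehat P_i\,u\xi_\alpha\|_2\lesssim\theta.$$
Summing over letters and basis vectors proves (A1) with $\delta\lesssim\theta$.

Finally, $\kappa^2/N\lesssim\theta^{-4\nu}2^{-n}\leq\theta$. The first two terms in Theorem 6 are thus $\lesssim T^3\theta$, and the last is $\lesssim T^{3/2}2^{(q-n)/3}$. This proves the theorem. ∎

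### 4. Hard instances

*Proof of Theorem 3.* Let $N=2^{n-1}$ and $s=N\bmod k$. Let $S_\pm$ be the direct sum of an $s$-dimensional identity and $\lfloor N/k\rfloor$ cyclic shifts of length $k$, each with corner entry $\pm1$. Define $U_\pm$ by (2). For every $K$,
$$\mathsf{OTOC}_k(U_+^K)=1,\qquad\mathsf{OTOC}_k(U_-^K)=-1+2s/N<0.$$
An estimate with error $1/2$ therefore distinguishes the two.

We construct an exact link for $k-1$ epochs. Let $\widehat P_i$ project onto the span of $1_0,1_1$ and all words whose letters can be applied in order during epochs $1,\dots,i$. Since $L=1$, a nonzero word uses at most one letter per epoch. It is a power $S_+^j$ placed in one block. The exponent lies in $[-b,k-1-b]$, where $b$ is the number of backward epochs.

In each block, these $k$ powers have Gram matrix $(1-s/N)\delta_{jj'}+s/N$ for both signs. Replacing $S_+^j$ by $S_-^j$ thus defines an isometry $\widehat\Phi$ satisfying (A1) with $\delta=0$.

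The Gram matrix is at least $1/2$, so a unit vector in one block has operator norm at most $\sqrt{2k}$. The total dimension is at most $4k$, so $\kappa\leq8k^2$. Theorem 6 bounds the advantage by
$$O\Big(k^4T^3/N+T\sqrt{(2^q+Tn)/N}\Big).$$
Requiring this to be at least $1/3$ gives the result. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 1 by Pauli expansion. For the lower bound we use the covering-graph completion familiar from Stallings' proof of M. Hall's theorem [22].

Shift the times into $\{0,\dots,L\}$, with $L+1$ a power of two. Let $a\geq m$ be a power of two. Let $\mathsf Y$ be the multigraph on $\{0,\dots,L\}$ with edges $(x,s)$, $1\leq s\leq a$, between $x-1$ and $x$. Let $\gamma$ be the closed path that goes from $t_s$ to $t_{s+1}$ along edges labelled $s$, where $t_{m+1}=t_1$. It uses no edge twice.

Take a cycle that maps onto $\gamma$ once, and attach trees to make a covering graph of $\mathsf Y$. Keep the vertices within distance $R=2kL$ of the cycle. The edges above $(x,s)$ form a partial bijection between the fibres over $x-1$ and $x$. Pad all fibres to a common size $d$, a power of two, and extend these partial bijections to permutation matrices $S_{x,s}$. Vertices at distance less than $R$ from the cycle gain no new edges.

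Define $S'_{x,s}$ by changing the sign of the entry belonging to one edge $e$ of the cycle. Put
$$U_x=\sum_s|s\rangle\langle s|\otimes S_{x,s}\otimes\mathbb 1_{N/d},$$
and define $U'_x$ likewise.

A correlator of order below $k$ is a linear combination of traces of these matrices along closed paths in $\mathsf Y$. The paths have order below $k$, and hence length below $R$. Each trace counts closed lifts of its path. For $U'$, a lift is counted with a minus sign if it crosses $e$ an odd number of times.

Such a lift is too short to reach a new edge, so it must wind around the cycle. Its times then contain those of $\gamma$, or of its reverse, as a cyclic subsequence. This forces its order to be at least $k$, a contradiction. Hence $\Delta_{k-1}(U,U')=0$. By Theorem 2, distinguishing $U^K$ from $U'^K$ with $k-2$ reversals costs $2^{\Omega(n-q)}$.

In contrast, exactly one lift of $\gamma$ crosses $e$, namely the cycle itself. The normalized bath traces along $\gamma$ therefore differ by $2/d$.

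To obtain a single unitary, add a clock and use
$$\sum_{x=1}^L|x\rangle\langle x-1|\otimes U_x^K+|0\rangle\langle L|\otimes\mathbb 1.$$
A query to it costs one query to the process in the same direction. Take $O_s=|s\rangle\langle s-1|$ for $s\ge2$, and let $O_1$ be $|1\rangle\langle m|$ times the clock projector $|t_1\rangle\langle t_1|$. Then (1) is the normalized bath trace along $\gamma$, divided by $a(L+1)$. Any $\alpha<1/(da(L+1))$ works. The clock changes $n$ only by a constant. ∎

*Proof of Theorem 5.* The operator $\frac12\{W(t),V\}$ is the real part of the unitary $W(t)V$. Its $j$th Chebyshev moment is $\mathsf{OTOC}_j$. Expanding a best approximation to $f$ in Chebyshev polynomials and using Theorem 1 proves the upper bound.

For the lower bound we use the classical duality between approximation and moment matching. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one that annihilates polynomials of degree at most $r+1$ and integrates $f$ to $e_{r+1}(f)$. It has total mass zero, so it equals $(\mu_+-\mu_-)/2$ for probability measures $\mu_\pm$. These have the same first $r+1$ moments, and their integrals of $f$ differ by $2e_{r+1}(f)$.

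Approximate each $\mu_\pm$ by $N/2$ equally weighted quantiles $\cos\phi_l$. The distribution function changes by $O(1/N)$. Let $S_\pm$ have the eigenvalues $e^{i\phi_l}$ and $e^{-i\phi_l}$, and define $U_\pm$ by (2).

Every correlator of order at most $r+1$ is a bounded linear combination of the quantities $\mathrm{tr}(S_\pm^j)/N$ with $|j|\leq r+1$. These are Chebyshev moments of the approximating measures. Integration by parts therefore gives $\Delta_{r+1}(U_+,U_-)=O(1/N)$. Meanwhile,
$$\Theta_f(U_+)-\Theta_f(U_-)\longrightarrow2e_{r+1}(f)>2\alpha.$$
Since $\Theta_f$ is basis-independent, Theorem 2 completes the proof. ∎
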